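# On Invariant Sums of Separable Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Matrix-valued kernels are usually built by adding scalar kernels multiplied by fixed positive semidefinite matrices. We ask whether, when such a sum is translation invariant, the scalar kernels can be chosen translation invariant too, at least after passing to a limit. We prove that on a discrete group this is so exactly when the group is amenable. It is always possible with two real outputs, and on every nonamenable group it fails with three. For an arbitrary group action the criterion is the injectivity of an associated von Neumann algebra. The proof also shows that a von Neumann algebra on $H$ is injective if and only if its positive maps into $2\times2$ matrices extend positively to $\mathcal B(H)$, and it characterizes the unital inclusions of C\*-algebras along which all positive matrix-valued maps extend.

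## 1 Introduction

Learning a vector-valued function requires a matrix-valued kernel. Micchelli and Pontil [13, eq. (2.6)] proposed sums of terms $A^*D(x,t)A$, where $D$ is a diagonal kernel. After expanding the diagonals, these are the kernels

$$K(x,t)=\sum_{j=1}^m k_j(x,t)\,c_jc_j^*, \tag{1.1}$$

where the $k_j$ are scalar kernels and the $c_j$ are unit vectors. They are now called sums of separable kernels, or linear models of coregionalization [1].

It is conjectured in [13] that every kernel is a limit of such sums. This is too much to ask, since real sums satisfy $K(x,t)=K(t,x)$; see also [11]. However, the translation invariant and radial kernels in [13, Section 5] are such limits, if complex scalars are allowed. Moreover, their scalar ingredients, exponentials and Gaussians, have the same symmetry as the kernel itself. This suggests a question. *If a limit of sums (1.1) is invariant under a group, must it be a limit of sums in which every $k_j$ is invariant?*

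We give a complete answer. In Section 2 we express the question in terms of operators on a reproducing kernel Hilbert space. Section 3 contains the main construction, which encodes a system of operator inequalities in a kernel with three real or two complex outputs. In Section 4 we show that every noninjective von Neumann algebra supplies such a system which is solvable outside the algebra but not inside it. Section 5 contains the main theorems. In Section 6 we give an explicit example and discuss applications and earlier work.

## 2 Sums of separable kernels and their symmetries

The scalar field $\mathbb F$ is $\mathbb R$ or $\mathbb C$, and we set

$$\nu:=3\ \text{ if }\mathbb F=\mathbb R,\qquad \nu:=2\ \text{ if }\mathbb F=\mathbb C.$$

We write $\mathbb N_m=\{1,\dots,m\}$, $\mathbb M_n$ for the $n\times n$ matrices over $\mathbb F$, and $\mathbb S_n$ for the unit sphere of $\mathbb F^n$. Positive operators are understood to be self-adjoint, and a linear map is positive if it preserves positivity. A function $K:\mathcal X\times\mathcal X\to\mathbb M_n$ is a *kernel* if all the block matrices $(K(x_j,x_\ell))$ are positive. It is *dominated* by a scalar kernel $k$ if $Ck-\operatorname{tr}K$ is a kernel for some $C>0$.

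Let a group $G$ act on $\mathcal X$. We call $K$ *invariant* if $K(gx,gt)=K(x,t)$ for all $g,x,t$. Every invariant kernel is dominated by an invariant scalar kernel, namely its trace.

**Definition 2.1** *We denote by $\mathcal K_n$ the set of sums (1.1) with values in $\mathbb M_n$, and by $\mathcal K_n^G$ the set of such sums in which every $k_j$ is invariant. A bar denotes closure under pointwise convergence.*

Our question is whether every invariant member of $\overline{\mathcal K_n}$ belongs to $\overline{\mathcal K_n^G}$.

A *von Neumann algebra* $\mathcal M$ is a weakly closed unital $*$-algebra of operators on a Hilbert space over $\mathbb F$. We let $\operatorname{Sep}_n(\mathcal M)\subseteq\mathcal M\otimes\mathbb M_n$ be the cone of finite sums $\sum_jP_j\otimes c_jc_j^*$ with $P_j\in\mathcal M$ positive. Its closure in the weak operator topology is $\overline{\operatorname{Sep}}_n(\mathcal M)$.

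Let $k$ be an invariant scalar kernel with reproducing kernel Hilbert space $H_k$, so that $k(x,t)=\langle k_t,k_x\rangle$. The formula $\pi(g)k_x=k_{gx}$ defines a unitary representation, whose commutant we denote by $\mathcal M_k$. For $P\in\mathcal B(H_k)$ we put

$$\widehat P(x,t):=\langle Pk_t,k_x\rangle,$$

and we apply this notation entrywise to $\mathcal B(H_k)\otimes\mathbb M_n$. The function $\widehat P$ determines $P$. It is a kernel exactly when $P\ge0$, and it is invariant exactly when $P\in\mathcal M_k$. Every scalar kernel dominated by $k$ has this form [2].

**Lemma 2.1** *For a kernel $K$ dominated by $k$ the following are equivalent.*

(a) *$K\in\overline{\mathcal K_n^G}$.*

(b) *$K=\widehat T$ where, for some positive linear map $\Phi:C(\mathbb S_n)\to\mathcal M_k$,*

$$T_{ab}=\Phi(w\mapsto w_a\bar w_b),\qquad a,b\in\mathbb N_n. \tag{2.1}$$

(c) *$K=\widehat T$ for some $T\in\overline{\operatorname{Sep}}_n(\mathcal M_k)$.*

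PROOF. Assume (a), and let the net $K_\alpha=\sum_jk_{\alpha j}c_{\alpha j}c_{\alpha j}^*$ in $\mathcal K_n^G$ converge to $K$. For $f\in C(\mathbb S_n)$ put $\kappa_\alpha(f):=\sum_jf(c_{\alpha j})k_{\alpha j}$. The Cauchy–Schwarz inequality gives

$$|\kappa_\alpha(f)(x,t)|^2\le\|f\|_\infty^2\operatorname{tr}K_\alpha(x,x)\operatorname{tr}K_\alpha(t,t).$$

Hence $\kappa_\alpha(f)$ has a pointwise limit $\kappa(f)$ along an ultrafilter refining the net. This limit is invariant, is linear in $f$, and is a kernel when $f\ge0$. Also $\kappa(1)=\operatorname{tr}K$ and $\kappa(w_a\bar w_b)=K_{ab}$. For $f\ge0$ the kernel $\kappa(f)$ is therefore dominated by $k$. So $\kappa(f)=\widehat{\Phi(f)}$ defines the map required in (b).

Assume (b). Let $(\chi_j)$ be a continuous partition of unity on $\mathbb S_n$, and choose $c_j$ in the support of $\chi_j$. As the diameters of the supports tend to zero, $\sum_j\Phi(\chi_j)\otimes c_jc_j^*$ tends to $T$ in norm. This gives (c). Finally, (c) implies (a), because weak convergence of $T$ implies pointwise convergence of $\widehat T$. □

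Every von Neumann algebra $\mathcal M$ on a Hilbert space $H$ is of the form $\mathcal M_k$. Indeed, take $\mathcal X=H$ and $k(x,t)=\langle t,x\rangle$, and let $G$ be the unitary group of the commutant of $\mathcal M$. Consequently every $T\in\overline{\operatorname{Sep}}_n(\mathcal M)$ has a representation (2.1) with $\Phi$ taking values in $\mathcal M$.

## 3 A moment problem on the sphere

In what follows $\mathcal M\subseteq\mathcal L$ are von Neumann algebras with the same unit.

**Definition 3.1** *An* obstruction of length $r$ *for $\mathcal M\subseteq\mathcal L$ consists of positive $A_1,\dots,A_r\in\mathcal M$ and a self-adjoint $Y\in\mathcal M$ such that the system*

$$\sum_{j\in\mathbb N_r}Y_j=Y,\qquad -A_j\le Y_j\le A_j,\quad j\in\mathbb N_r, \tag{3.1}$$

*has a solution in $\mathcal L$ but none in $\mathcal M$. The inclusion has an $(r,q)$-*obstruction *if $\mathcal M$ contains $q\times q$ matrix units $(e_{ab})$, with $\sum_ae_{aa}$ not necessarily equal to $I$, such that $e_{11}\mathcal Me_{11}\subseteq e_{11}\mathcal Le_{11}$ has an obstruction of length $r$.*

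An obstruction can always be lengthened by adding terms $A_j=0$.

Fix $r$, and let $d(r):=2r$ if $\mathbb F=\mathbb R$ and $d(r):=4r$ if $\mathbb F=\mathbb C$. With $d=d(r)$ we define

$$\Pi(c):=(cc^*)^{\otimes d},\quad c\in\mathbb S_\nu,\qquad \mathcal P:=\{c\mapsto\operatorname{tr}(W\Pi(c)):W=W^*\}.$$

**Lemma 3.1** *There are functions $F_1,\dots,F_r,Z\in\mathcal P$ and finitely supported positive measures $\mu_j^\pm$ on $\mathbb S_\nu$, $j\in\mathbb N_r$, with the following properties.*

(a) *$F_i\ge0$ for all $i$, and $|Z|\le\sum_iF_i$.*

(b) *$\mu_j^\pm(F_i)=\delta_{ij}$ and $\mu_j^\pm(Z)=\pm1$.*

(c) *For every $f\in\mathcal P$ the number $\mu_j^+(f)-\mu_j^-(f)$ is independent of $j$.*

PROOF. Let $D:=4r$ and let $\Sigma$ be the unit sphere of $\mathbb R^3$. We define a surjection $\beta:\mathbb S_\nu\to\Sigma$. In the real case $\beta$ is the identity. In the complex case it is given by $cc^*=\frac12(I+\sum_a\beta_a(c)\sigma_a)$, where the $\sigma_a$ are the Pauli matrices.

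In both cases every member of $\mathcal P$ is a polynomial in $\beta(c)$ of degree at most $D$, and $\mathcal P$ contains every real homogeneous polynomial in $\beta(c)$ of degree $D$. Finitely supported measures lift through $\beta$, so we may work on $\Sigma$.

Write a point of $\Sigma$ as $(\zeta,h)$, with $\zeta=\rho e^{\mathrm i\theta}\in\mathbb C$ and $h\in\mathbb R$. Let $\ell_1,\dots,\ell_r$ be the Lagrange polynomials for the nodes $1,\dots,r$, and put

$$g_i(s):=\big(1-\ell_i'(i)(s-i)\big)^2\ell_i(s)^2.$$

These polynomials are nonnegative, have degree at most $2r$, and satisfy $g_i(j)=\delta_{ij}$. Moreover,

$$\sum_ig_i(s)\ge\sum_i\big(1-2\ell_i'(i)(s-i)\big)\ell_i(s)^2=1,$$

because the second sum is the Hermite interpolant of the constant $1$. Therefore

$$F_i:=\rho^Dg_i(h^2/\rho^2),\qquad Z:=\operatorname{Re}\zeta^D$$

are homogeneous polynomials of degree $D$ which satisfy (a).

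Consider the circle of $\Sigma$ on which $h>0$ and $h^2/\rho^2=j$, and let $\rho_j$ be its radius. Let $\mu_j^\pm$ give mass $1/(D\rho_j^D)$ to each of the $D$ points of this circle at which $e^{\mathrm iD\theta}=\pm1$. Then (b) holds.

For (c), consider a monomial $\zeta^a\bar\zeta^bh^e$ of degree at most $D$. If $a=b$, the measures $\mu_j^+$ and $\mu_j^-$ give it the same integral. If $0<|a-b|<D$, both integrals vanish. The only remaining monomials are $\zeta^D$ and $\bar\zeta^D$, and for these the difference is $2$ for every $j$. □

**Lemma 3.2** *Let $a,b\ge1$, and let $u\in(\mathbb F^\nu)^{\otimes a}$ and $w\in(\mathbb F^\nu)^{\otimes b}$ be nonzero. If $u\otimes w$ is a symmetric tensor, then $u$ and $w$ are multiples of $c^{\otimes a}$ and $c^{\otimes b}$ for some $c\in\mathbb S_\nu$.*

PROOF. We regard tensors as multilinear forms. Since $w$ is symmetric and nonzero, $w(y,\dots,y)\ne0$ for some $y$. The symmetry of $u\otimes w$ gives

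$$u(x_1,x_2,\dots,x_a)\,w(y,\dots,y)=u(y,x_2,\dots,x_a)\,w(x_1,y,\dots,y).$$

Thus $u\otimes w$ depends on its first argument only through the linear form $w(\cdot,y,\dots,y)$. By symmetry the same holds for every argument. □

**Proposition 3.1** *Let $a,b\ge1$ satisfy $a+b=d(r)$, and put $q=\nu^a$ and $n=\nu^b$. If $\mathcal M\subseteq\mathcal L$ has an $(r,q)$-obstruction, then there exists*

$$T\in(\mathcal M\otimes\mathbb M_n)\cap\operatorname{Sep}_n(\mathcal L)\quad\text{with}\quad T\notin\overline{\operatorname{Sep}}_n(\mathcal M). \tag{3.2}$$

PROOF. Let $e$ be the sum of the diagonal matrix units. Compression by $e$ maps $\overline{\operatorname{Sep}}_n(\mathcal M)$ into $\overline{\operatorname{Sep}}_n(e\mathcal Me)$, so we may assume that $e=I$. Then $\mathcal M=\mathcal M_0\otimes\mathbb M_q$ and $\mathcal L=\mathcal L_0\otimes\mathbb M_q$, where $\mathcal M_0\subseteq\mathcal L_0$ act on a space $H_0$ and have an obstruction $(A_j),Y$. Let $(Y_j)$ solve (3.1) in $\mathcal L_0$.

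We put $\Omega_j^\pm:=\int\Pi\,d\mu_j^\pm\in\mathbb M_q\otimes\mathbb M_n$ and define

$$T:=\frac12\sum_{j\in\mathbb N_r}\Big((A_j+Y_j)\otimes\Omega_j^++(A_j-Y_j)\otimes\Omega_j^-\Big). \tag{3.3}$$

Since $A_j\pm Y_j\ge0$, we have $T\in\operatorname{Sep}_n(\mathcal L)$. By Lemma 3.1(c), the matrix $\Omega_j^+-\Omega_j^-$ is independent of $j$. Hence the $Y_j$ enter (3.3) only through their sum $Y$, and $T\in\mathcal M\otimes\mathbb M_n$.

Suppose that $T\in\overline{\operatorname{Sep}}_n(\mathcal M)$, and let $\Phi:C(\mathbb S_n)\to\mathcal M_0\otimes\mathbb M_q$ be as in (2.1). We shall solve (3.1) in $\mathcal M_0$.

For $\xi\in H_0$ let $\omega_\xi:=\langle\,\cdot\,\xi,\xi\rangle$. The positive map $(\omega_\xi\otimes\mathrm{id})\Phi$ is given by a matrix-valued measure $R_\xi(w)\,d\lambda_\xi(w)$, where $\lambda_\xi$ is a positive measure and $R_\xi(w)\ge0$ has trace one. Thus

$$(\omega_\xi\otimes\mathrm{id})(T)=\int_{\mathbb S_n}R_\xi(w)\otimes ww^*\,d\lambda_\xi(w). \tag{3.4}$$

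By (3.3), the range of the left side consists of symmetric tensors. The integrand is positive, so for almost every $w$ its range also consists of symmetric tensors. Lemma 3.2 shows that $\lambda_\xi$ is carried by the compact set

$$V:=\{zc^{\otimes b}:c\in\mathbb S_\nu,\ z\in\mathbb F,\ |z|=1\},$$

and that the integrand equals $\Pi(c)$ for almost every $w=zc^{\otimes b}$.

Let $f$ be a real continuous function on $\mathbb S_\nu$ which depends only on $cc^*$. Then $zc^{\otimes b}\mapsto f(c)$ is a well defined continuous function on $V$. Choose a real continuous extension $\tilde f$ to $\mathbb S_n$, and set

$$\varphi(f):=(\mathrm{id}\otimes\operatorname{tr})\Phi(\tilde f)\in\mathcal M_0.$$

This operator is self-adjoint, and $\omega_\xi(\varphi(f))=\int_V\tilde f\,d\lambda_\xi$. Hence $\varphi$ is independent of the extensions, and is linear and positive.

Now take the trace of (3.4) against a self-adjoint $W$, and compare with (3.3). Since $\xi$ is arbitrary, we obtain

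$$\varphi(f)=\frac12\sum_{j\in\mathbb N_r}\Big(\mu_j^+(f)(A_j+Y_j)+\mu_j^-(f)(A_j-Y_j)\Big),\qquad f\in\mathcal P.$$

In particular, $\varphi(F_j)=A_j$ and $\varphi(Z)=Y$.

Define $Z_j:=ZF_j/\sum_iF_i$, with the value zero where the denominator vanishes. By Lemma 3.1(a) we have $|Z_j|\le F_j$, each $Z_j$ is continuous, and $\sum_jZ_j=Z$. Therefore the operators $\varphi(Z_j)$ solve (3.1) in $\mathcal M_0$, which is a contradiction. □

The choice $b=1$ gives $n=\nu$ however large $r$ may be. The price is that $q$ grows with $r$, so we need obstructions whose length does not depend on $q$.

## 4 Obstructions in noninjective algebras

For complex algebras, an *expectation* for $\mathcal M\subseteq\mathcal L$ is a positive linear projection of $\mathcal L$ onto $\mathcal M$. It is not required to be normal. It has norm one and is completely positive, by the theorems of Russo–Dye and Tomiyama. We call $\mathcal M\subseteq\mathcal B(H)$ *injective* if there is an expectation from $\mathcal B(H)$. A real algebra is called injective if its complexification is.

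We use the following facts; see [4, 7, 18].

1. Injectivity is an isomorphism invariant. It holds for type I algebras and passes to commutants and direct sums. A corner $e\mathcal Me$ is injective if and only if $z\mathcal M$ is, where $z$ is the central support of $e$.
2. A finite injective algebra with separable predual is a countable direct sum of algebras $\mathcal Z\otimes\mathcal R$, where $\mathcal Z$ is abelian and $\mathcal R$ is a matrix algebra or the hyperfinite II$_1$ factor. This rests on Connes' theorem.

Each such $\mathcal R$ is generated by two self-adjoint contractions [17], and the center of the direct sum is generated by one. So an algebra as in fact 2 is generated by three self-adjoint elements.

The next two lemmas concern complex algebras. We say that $\mathcal N\subseteq\mathcal L$ is *separated by $m$ unknowns* if there are $a_1,\dots,a_m,b\in\mathcal N$ such that

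$$\sum_{j\in\mathbb N_m}a_jX_j=b \tag{4.1}$$

has a solution in self-adjoint contractions of $\mathcal L$, but none in self-adjoint contractions of $\mathcal N$.

**Lemma 4.1** *If $\mathcal N\subseteq\mathcal L$ is separated by $m$ unknowns, then $\mathcal N\otimes\mathbb M_2\subseteq\mathcal L\otimes\mathbb M_2$ has an obstruction of length $m+2$.*

PROOF. Let $R_j$ be the column with entries $I,a_j$, and let $C:=m+\sum_j\|a_j\|^2$. We set $A_j:=R_jR_j^*$ for $j\in\mathbb N_m$, and

$$A_{m+1}:=\begin{pmatrix}CI&0\\0&0\end{pmatrix},\quad A_{m+2}:=\begin{pmatrix}0&0\\0&CI\end{pmatrix},\quad Y:=\begin{pmatrix}0&b^*\\b&0\end{pmatrix}.$$

A solution of (4.1) gives a solution of (3.1): take $Y_j=R_jX_jR_j^*$ for $j\in\mathbb N_m$, and use $Y_{m+1}$ and $Y_{m+2}$ to cancel the diagonal of their sum.

Conversely, let $(Y_j)$ solve (3.1) in $\mathcal N\otimes\mathbb M_2$. Since $0\le A_j+Y_j\le2A_j$, the operator $Y_j$ vanishes on $\ker A_j$. Thus $Y_{m+1}$ and $Y_{m+2}$ are diagonal. For $j\in\mathbb N_m$ the entry $X_j:=(Y_j)_{11}$ is a self-adjoint contraction. As $Y_j$ annihilates all vectors $(-a_j^*\eta,\eta)$, we get $(Y_j)_{12}=X_ja_j^*$, and so $(Y_j)_{21}=a_jX_j$. Hence the $X_j$ solve (4.1) in $\mathcal N$, which is impossible. □

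**Lemma 4.2** *Suppose that $\mathcal N\subseteq\mathcal L$ has no expectation, and that $\mathcal N$ either is properly infinite or has a faithful normal tracial state. Then the inclusion is separated by finitely many unknowns. In the tracial case with $\mathcal L=\mathcal B(H)$, six unknowns suffice.*

PROOF. First let $\mathcal N$ be properly infinite, and suppose that no equation (4.1) separates. Let $B_{\mathcal L}$ and $B_{\mathcal N}$ be the sets of self-adjoint contractions in the two algebras. Consider finitely many relations

$$\sum_j\alpha_{\ell j}X_j=b_\ell,$$

with distinct $X_j\in B_{\mathcal L}$, real $\alpha_{\ell j}$ and $b_\ell\in\mathcal N$. Choose isometries $v_\ell\in\mathcal N$ with orthogonal ranges. The relations are together equivalent to (4.1), with $a_j=\sum_\ell\alpha_{\ell j}v_\ell$ and $b=\sum_\ell v_\ell b_\ell$. They can therefore be satisfied simultaneously in $B_{\mathcal N}$.

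Since $B_{\mathcal N}$ is compact in the weak operator topology, Tychonoff's theorem gives a map $E:B_{\mathcal L}\to B_{\mathcal N}$ which preserves all such relations. It extends to a real linear contraction between the self-adjoint parts which fixes the self-adjoint part of $\mathcal N$. Being unital, it is positive. Its complexification is an expectation, a contradiction.

Now let $\tau$ be a faithful normal tracial state on $\mathcal N$. Call a set of self-adjoint elements of $\mathcal N$ *admissible* if some state $\omega$ on $\mathcal L$ extends $\tau$ and satisfies $\omega(hX)=\omega(Xh)$ for every $h$ in the set and every $X\in\mathcal L$.

For $x\in\mathcal N$, both $|\omega(xX)|$ and $|\omega(Xx)|$ are at most $\tau(x^*x)^{1/2}\|X\|$. So the identity $\omega(xX)=\omega(Xx)$ extends to all $x$ in the von Neumann algebra $\mathcal Q$ generated by an admissible set. For positive $X\in\mathcal L$ and positive $x\in\mathcal Q$ we then have

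$$0\le\omega(Xx)=\omega(x^{1/2}Xx^{1/2})\le\|X\|\tau(x).$$

By the Radon–Nikodym theorem, $\omega(Xx)=\tau(E(X)x)$ defines an expectation $E:\mathcal L\to\mathcal Q$.

It follows that the whole self-adjoint part of $\mathcal N$ is not admissible. By compactness of the state space, some finite set $\{h_1,\dots,h_t\}$ is not admissible. We choose one with $t$ as small as possible.

If $\mathcal L=\mathcal B(H)$, then $t\le4$. Indeed, $\{h_1,\dots,h_{t-1}\}$ is admissible, so it generates an injective algebra. This algebra is finite and has separable predual, and hence has three self-adjoint generators. These three, together with $h_t$, cannot be admissible, because they generate an algebra containing all the $h_j$.

Consider the real linear space of all operators

$$\sum_{j\in\mathbb N_t}\mathrm i(h_jU_j-U_jh_j)+y,$$

where $U_j\in\mathcal L$ and $y\in\mathcal N$ are self-adjoint and $\tau(y)=0$. No state vanishes on this space, since $\{h_1,\dots,h_t\}$ is not admissible. By the Hahn–Banach theorem it meets the open cone of positive invertible operators. After scaling, one of its elements equals $I+P$ with $P\ge0$.

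For this element put $U_0:=-\sum_j(h_jU_j+U_jh_j)$, and let $C$ exceed the norms of $P,U_0,\dots,U_t$. The self-adjoint contractions $X_j=U_j/C$, $0\le j\le t$, and $X_{t+1}=P/C-I$ satisfy

$$\mathrm iCX_0+\sum_{j\in\mathbb N_t}2\mathrm iCh_jX_j-CX_{t+1}=(1+C)I-y.$$

For self-adjoint contractions in $\mathcal N$, the real part of $\tau$ is at most $C$ on the left side, whereas it is $1+C$ on the right. So this equation in $t+2$ unknowns separates. □

**Proposition 4.1**

(a) *If a complex inclusion $\mathcal M\subseteq\mathcal L$ has no expectation, then for every $q$ it has an $(r,q)$-obstruction for some $r$.*

(b) *If a real or complex algebra $\mathcal M\subseteq\mathcal B(H)$ is not injective, then there is an $r$ such that this inclusion has an $(r,q)$-obstruction for every $q$.*

PROOF. We begin with complex algebras. Decompose $\mathcal M$ by central projections $z_\iota$ into summands, each of which is of type I, or properly infinite, or of type II$_1$ with a faithful normal tracial state. Expectations $E_\iota:z_\iota\mathcal Lz_\iota\to z_\iota\mathcal M$ would combine to the expectation $X\mapsto\sum_\iota E_\iota(z_\iota Xz_\iota)$. So some $z\mathcal M\subseteq z\mathcal Lz$ has none, and by fact 1 it is of the second or third kind.

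In either case $z\mathcal M$ contains a unital copy of $\mathbb M_{2q}$. Let $f$ be its first diagonal matrix unit. The inclusion $f\mathcal Mf\subseteq f\mathcal Lf$ has no expectation, since tensoring one with the identity map of $\mathbb M_{2q}$ would give an expectation onto $z\mathcal M$. Lemmas 4.2 and 4.1, with $\mathbb M_{2q}=\mathbb M_2\otimes\mathbb M_q$, give an $(r,q)$-obstruction. This proves (a).

In the properly infinite case we can choose $f$ equivalent to $z$. Then $f\mathcal Mf\subseteq f\mathcal Lf$ is isomorphic to $z\mathcal M\subseteq z\mathcal Lz$, so one $r$ serves for all $q$. In the tracial case with $\mathcal L=\mathcal B(H)$ we can take $r=8$. This proves (b) over $\mathbb C$.

Now let $\mathcal M$ be real, with complexification $\mathcal M_{\mathbb C}$. Let $I-z$ be the largest central projection giving an injective summand of $\mathcal M_{\mathbb C}$. Then $z\ne0$, and $z\in\mathcal M$ because it is fixed by conjugation. By fact 1, no nonzero corner of $z\mathcal M_{\mathbb C}$ is injective.

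We claim that $z\mathcal M$ has a noncentral projection. Otherwise all its self-adjoint elements are central. Every commutator $[x,y]$ is then skew-adjoint, so $[[x,y]^2,w]=0$ identically. This polynomial identity passes to $z\mathcal M_{\mathbb C}$. But that algebra is not of type I, so it contains a copy of the $3\times3$ matrices, where the identity fails for $x=e_{12}$, $y=e_{21}$, $w=e_{13}$.

If $p$ is such a projection, polar decomposition of a nonzero element of $(z-p)\mathcal Mp$ gives a nonzero partial isometry $v\in z\mathcal M$ for which $f:=v^*v$ and $vv^*$ are orthogonal. Put $e:=f+vv^*$ and $J:=v-v^*$. Then $J$ is a complex structure on $eH$. Its commutant $\mathcal N$ in $e\mathcal Me\cong f\mathcal Mf\otimes\mathbb M_2$ is a complex von Neumann algebra isomorphic to $f\mathcal M_{\mathbb C}f$, and so is not injective.

We apply the complex case to $\mathcal N$. The resulting matrix units and operators $A_j,Y$ lie in $\mathcal M$, and (3.1) is solvable in $e_{11}\mathcal B(H)e_{11}$. A solution $(Y_j)$ in $e_{11}\mathcal Me_{11}$ would give the solution $\frac12(Y_j+J^*Y_jJ)$ in $e_{11}\mathcal Ne_{11}$. Hence the same data form an $(r,q)$-obstruction for $\mathcal M$. □

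## 5 Invariant kernels and positive maps

We can now answer our question for an arbitrary group action.

**Theorem 5.1** *For an invariant scalar kernel $k$ the following are equivalent.*

(a) *$\mathcal M_k$ is injective.*

(b) *For every $n$, every invariant $K\in\overline{\mathcal K_n}$ dominated by $k$ belongs to $\overline{\mathcal K_n^G}$.*

(c) *Every invariant $K\in\mathcal K_\nu$ dominated by $k$ belongs to $\overline{\mathcal K_\nu^G}$.*

PROOF. Assume (a), and let $E:\mathcal B(H_k)\to\mathcal M_k$ be a positive projection. In the real case we take the real part of a complex expectation. Let $K$ be as in (b). Lemma 2.1, applied to the trivial group, gives $K=\widehat T$ and a representation (2.1) in which $\Phi$ takes values in $\mathcal B(H_k)$. Since $K$ is invariant, the entries of $T$ lie in $\mathcal M_k$. So (2.1) also holds for $E\circ\Phi$, and Lemma 2.1 gives (b).

Clearly (b) implies (c).

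If (a) fails, take $r$ from Proposition 4.1(b), and apply Proposition 3.1 with $b=1$, $q=\nu^{d(r)-1}$ and $\mathcal L=\mathcal B(H_k)$. For the resulting $T$, the kernel $\widehat T$ is invariant, is dominated by $k$, and lies in $\mathcal K_\nu$. By Lemma 2.1 it does not lie in $\overline{\mathcal K_\nu^G}$. □

The number of outputs in (c) cannot be lowered. For one output there is nothing to prove. For two real outputs we have an invariant form of a theorem of Calderón [5].

**Proposition 5.1** *If $\mathbb F=\mathbb R$, then for every group action every invariant $K\in\overline{\mathcal K_2}$ belongs to $\overline{\mathcal K_2^G}$.*

PROOF. Take $k=\operatorname{tr}K$. Lemma 2.1 for the trivial group gives $K=\widehat T$, where $T\ge0$ and $T_{12}=T_{21}$ is self-adjoint. By invariance the entries of $T$ lie in $\mathcal M_k$. For $\epsilon>0$ put $A:=T_{11}+\epsilon I$, and let $Q$ be the spectral measure of $A^{-1/2}T_{12}A^{-1/2}$. Then

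$$\begin{pmatrix}A&T_{12}\\T_{12}&T_{22}\end{pmatrix}=\int A^{1/2}dQ(s)A^{1/2}\otimes\begin{pmatrix}1&s\\s&s^2\end{pmatrix}+\big(T_{22}-T_{12}A^{-1}T_{12}\big)\otimes\begin{pmatrix}0&0\\0&1\end{pmatrix}.$$

The Schur complement is positive, so the right side belongs to $\overline{\operatorname{Sep}}_2(\mathcal M_k)$. We let $\epsilon\to0$ and apply Lemma 2.1. □

**Theorem 5.2** *Let a discrete group $G$ act on itself by left translation.*

(a) *If $G$ is amenable, then for every $n$ every translation invariant kernel in $\overline{\mathcal K_n}$ belongs to $\overline{\mathcal K_n^G}$.*

(b) *If $G$ is not amenable, there is a translation invariant finite sum (1.1), with three real outputs, which is not a pointwise limit of sums of translation invariant separable kernels. Over $\mathbb C$ there is one with two outputs. These numbers are minimal.*

PROOF. If $G$ is amenable, averaging $\pi(g)P\pi(g)^*$ with an invariant mean shows that every $\mathcal M_k$ is injective. Otherwise take $k(x,t)=\delta_{xt}$. Then $\mathcal M_k$, complexified if necessary, is the right group von Neumann algebra of $G$, which is injective only for amenable $G$; see [4, 18]. Now apply Theorem 5.1 and Proposition 5.1. □

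The same construction determines when Arveson's extension theorem remains true for maps that are merely positive. In the next theorem the scalars are complex.

**Theorem 5.3**

(a) *A von Neumann algebra $\mathcal M\subseteq\mathcal B(H)$ is injective if and only if every positive map $\mathcal M\to\mathbb M_2$ has a positive extension to $\mathcal B(H)$. It suffices to test normal maps.*

(b) *Let $A\subseteq B$ be C\*-algebras with a common unit. Every positive map $A\to\mathbb M_n$, for every $n$, has a positive extension to $B$ if and only if there is an expectation $B^{**}\to A^{**}$. For $B=\mathcal B(H)$ this says that $A$ has the weak expectation property.*

PROOF. If an expectation $E$ exists, a positive map $\psi$ is extended by $\psi\circ E$ in (a), and by the restriction of $\psi^{**}\circ E$ to $B$ in (b).

For the converses, let $T$ satisfy (3.2). By the Hahn–Banach theorem there is a normal Hermitian functional $\Lambda$ on $\mathcal M\otimes\mathbb M_n$ which is nonnegative on $\operatorname{Sep}_n(\mathcal M)$ and has $\Lambda(T)<0$. The equation $\Lambda(x\otimes W)=\operatorname{tr}(\psi(x)W)$ defines a normal positive map $\psi:\mathcal M\to\mathbb M_n$.

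Write $T=\sum_jP_j\otimes c_jc_j^*$ with $P_j\in\mathcal L$ positive. A positive extension $\tilde\psi$ of $\psi$ to $\mathcal L$ would give $\Lambda(T)=\sum_jc_j^*\tilde\psi(P_j)c_j\ge0$. So there is no such extension.

In (a), if $\mathcal M$ is not injective, Propositions 4.1(b) and 3.1 provide such a $T$ with $n=2$.

In (b), suppose there is no expectation. We apply Proposition 4.1(a) to $A^{**}\subseteq B^{**}$ with $q=2$, and then Proposition 3.1 with $a=1$. We obtain a normal positive $\psi$ on $A^{**}$ with no positive extension to $B^{**}$. The restriction of $\psi$ to $A$ has no positive extension to $B$, because the second adjoint of such an extension would extend $\psi$. The last sentence of (b) is a standard description of the weak expectation property [4, Section 3.6]. □

## 6 Practical considerations

### 6.1 An explicit kernel on a tree

The kernels of Theorem 5.2(b) come from a Hahn–Banach argument. On a tree, and with more outputs, there is a simple nearest neighbor example. It also shows that the failure can survive the addition of a large regularization parameter.

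Let $\mathbb F=\mathbb R$ and $p=n(n+1)/2$. Let $E_1,\dots,E_p$ be the standard orthonormal basis of the symmetric matrices, so that $\sum_jE_j^2=\frac{n+1}2I$. Let $G$ be the free product of $p$ groups of order two, with generators $s_j$ and identity $o$. Its Cayley graph is a tree, which we root at $o$. With $\alpha=(2n+2)^{-1/2}$, we define

$$K(x,x)=I,\qquad K(x,xs_j)=\alpha E_j,$$

and $K(x,t)=0$ otherwise.

To each edge from a parent $x$ to a child $xs_j$ we attach the block matrix

$$\begin{pmatrix}2\alpha^2E_j^2&\alpha E_j\\ \alpha E_j&\frac12I\end{pmatrix}.$$

Diagonalizing $E_j$ shows that this is a sum of separable kernels on $\{x,xs_j\}$. Subtracting all these blocks from $K$ leaves only diagonal terms: $\frac12I$ at the root, and $2\alpha^2E_j^2$ at a vertex whose parent edge has label $j$. Only finitely many output directions occur, so $K\in\mathcal K_n$.

Take $k=\delta$, and let $\tau(P)=\langle P\delta_o,\delta_o\rangle$ be the trace on $\mathcal M_k$. For a unit vector $a\in\mathbb R^p$ define $S_a\in\mathcal M_k$ by $S_a\delta_x=\sum_ja_j\delta_{xs_j}$. The part of $S_a$ which moves from parents to children is a contraction, and the remainder is its adjoint. So $\|S_a\|\le2$, and every positive $P\in\mathcal M_k$ satisfies

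$$\sum_ja_j\widehat P(o,s_j)=\tau(PS_a)\le2\widehat P(o,o).$$

For $c\in\mathbb S_n$ the vector $a=(c^*E_jc)_j$ has norm one. By Lemma 2.1, every $L\in\overline{\mathcal K_n^G}$ dominated by $\delta$ therefore satisfies

$$\sum_j\operatorname{tr}\big(E_jL(o,s_j)\big)\le2\operatorname{tr}L(o,o).$$

For $L=K+\mu\delta I$ this requires $1+\mu\ge\sqrt{(n+1)/32}$. Thus $K\notin\overline{\mathcal K_n^G}$ when $n\ge32$, and a diagonal term which repairs this must have size at least of order $\sqrt n$.

### 6.2 Application scenarios

The kernel (1.1) is the covariance of $\sum_jc_jW_j(x)$, where the $W_j$ are independent scalar random fields. When a stationary field is modeled in this way, it is customary to take the $W_j$ stationary. Up to limits, this loses nothing for translations of $\mathbb R^d$ or $\mathbb Z^d$. By Theorem 5.2 it is a true restriction on every nonamenable discrete group.

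For continuous groups, amenability is not the criterion. Let a connected Lie group act continuously, and let $K$ be continuous and invariant. With $k=\operatorname{tr}K$, the representation $\pi$ is strongly continuous, so $\mathcal M_k$ is injective by Connes' theorem on connected groups [7, Section 6]. Hence nothing is lost for $PSL_2(\mathbb R)$, although this group is not amenable.

On the other hand, let $PSL_2(\mathbb Z)$ act on the hyperbolic plane. Choose a nonzero smooth real bump function $\chi$ whose translates have disjoint supports, and put $k(x,t)=\sum_g\chi(gx)\chi(gt)$. Then $\pi$ is the regular representation. Theorem 5.1 gives a smooth kernel with three outputs which is invariant under $PSL_2(\mathbb Z)$ and has the form (1.1), but cannot be approximated by sums whose scalar kernels are invariant.

### 6.3 Previous work

Sums of separable kernels are surveyed in [1], and their relation to quantum entanglement is developed in [11]. We know of no earlier treatment of the question studied here.

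The closest results concern operator algebras. Størmer [16] studied the extension of positive maps, and Robertson [15] found a positive map on the reduced C\*-algebra of a free group which does not extend. Counterexamples on operator systems are given in [6]. Musat and Rørdam [14] study entanglement under passage to subalgebras which are injective or approximately injective. The preprint [8] shows that separability in $A\otimes\mathbb M_n$ is unchanged by enlarging $A$ to $B$ exactly when positive maps into $\mathbb M_n$ extend, and obtains extensions by passing to biduals. We claim no novelty for the implications which start from an expectation. The contribution of Theorems 5.1–5.3 is their converses, for all groups and algebras, together with the minimal matrix sizes in Theorems 5.1, 5.2 and 5.3(a). We have not determined whether $n=2$ suffices in Theorem 5.3(b).

Several ingredients are borrowed. Haagerup [9] and Kavruk [12] characterized injectivity and the weak expectation property by the solvability of operator inequalities, and Section 4 follows this idea. The central states in Lemma 4.2 are Connes' hypertraces [7]. The correspondence between separable symmetric tensors and moment problems on the sphere, which underlies Lemma 3.2, is well known in quantum information [3]. The splitting into parents and children in Section 6.1 is a standard device on free groups; see [10].
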